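# The Value of Smoothing the ℓ∞ Penalty in Derivative-Free Optimization with Many Variables and Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many derivative-free methods see the constraints of a nonlinear program only through one number, which measures their violation. We show that the choice of this number can change the order of the evaluation complexity. We study problems with $n$ variables and $m$ smooth, possibly nonconvex, inequality constraints. We assume bounded first and second derivatives, a uniform Mangasarian–Fromovitz condition, and a feasible starting point with bounded objective gap. The goal is a Karush–Kuhn–Tucker point with stationarity error $\varepsilon$ and with feasibility and complementarity errors $\eta$, where $\eta\ge\varepsilon^2$ is small.

A random direct search on the log-sum-exp smoothing of the $\ell_\infty$ exact penalty function finds such a point in $O\big((n+\eta^{-1}\ln(m+1))\,\varepsilon^{-2}\big)$ evaluations. If $n/\ln(2n)$ exceeds a constant times $\varepsilon^{-2}$ and $m$ is polynomial in $n$, this is optimal even among methods that see every constraint value. In the same dimensions, when $m\ge\eta^{-1}\varepsilon^{-2}$, every randomized method that sees only the objective and the largest constraint needs $\Omega\big(n\,\eta^{-1}\varepsilon^{-2}/\ln(1/\varepsilon)\big)$ evaluations. For $\eta=\varepsilon^2$ this bound is tight up to the logarithm, so that in this regime smoothing lowers the complexity from about $n\varepsilon^{-4}$ to $n\varepsilon^{-2}$.

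*Key words:* derivative-free optimization, nonlinear programming, exact penalty functions, smoothing, oracle complexity

*AMS subject classifications:* 65K05, 90C30, 90C56, 90C60

## 1. Introduction

This paper concerns the cost of solving

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$

when $f,g_i:\mathbb R^n\to\mathbb R$ are twice continuously differentiable but only function values can be computed. We put $g_0\equiv0$ and define the constraint violation and its smoothing by

$$v(x)=\max_{0\le i\le m}g_i(x),\qquad v_\mu(x)=\mu\ln\sum_{i=0}^m e^{g_i(x)/\mu},\qquad \mu>0 .$$

A point $x$ is an *$(\varepsilon,\eta)$-KKT point* if, for some $\lambda\in\mathbb R^m_+$,

$$\Big\|\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)\Big\|\le\varepsilon,\qquad v(x)\le\eta,\qquad \sum_{i=1}^m\lambda_i|g_i(x)|\le\eta . \tag{2}$$

In [11], Liuzzi and Lucidi run a derivative-free linesearch on a log-sum-exp smoothing of an $\ell_\infty$ exact penalty function, and prove that a subsequence converges to a KKT point. They smooth the penalty because a search can stall at its kinks, and they point to the experiments of [8] as evidence that smoothing also saves work. Their analysis leaves open whether this advantage is intrinsic. A cleverer search might do equally well with the unsmoothed penalty. The ill-conditioning of $v_\mu$ might also cancel the gain.

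The known upper bounds do not settle the matter. In [6], direct search with smoothing takes $O(\varepsilon^{-3}\ln(1/\varepsilon))$ iterations, each polling a positive spanning set. In [4], finite minimax problems are solved in $O(n\varepsilon^{-2})$ evaluations, but the method sees every component function and approximates the whole Jacobian. In [17], the smooth rate is obtained without access to the individual pieces, but with derivatives and at a cost that grows with the number of pieces.

We compare three kinds of method. Besides $f(x)$, an evaluation returns all the values $g_i(x)$, or only $v_\mu(x)$, or only the largest $g_i(x)$. The third kind includes every method driven solely by the $\ell_\infty$ penalty or by the extreme barrier of [1], however it selects its trial points.

Suppose that the problem satisfies the regularity assumptions of Section 2.1, that $\varepsilon$ is small, that $n\ge C\varepsilon^{-2}\ln(2n)$, and that $\varepsilon^{-4}\le m\le n^2$. Theorem 2.1 then gives the following worst-case orders for the best randomized method of each kind.

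| Tolerance | All the $g_i$ | Only $v_\mu$ | Only the largest $g_i$ |
|---|---|---|---|
| $\eta=\varepsilon$ | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ | between $n\varepsilon^{-3}/\ln(1/\varepsilon)$ and $n\varepsilon^{-4}$ |
| $\eta=\varepsilon^2$ | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ | between $n\varepsilon^{-4}/\ln(1/\varepsilon)$ and $n\varepsilon^{-4}$ |

In this range, one smoothed value is worth as much as the whole constraint vector, while the unsmoothed value is worth polynomially less. Two difficulties have to be overcome to prove this.

- *Ill-conditioning.* An $(\varepsilon,\eta)$-KKT point calls for $\mu$ of order $\eta/\ln(m+1)$. The curvature of $v_\mu$ can be of order $1/\mu$, and the usual analysis multiplies this curvature by $n$.
- *Exact values.* A real number may carry unlimited information, and a randomized method can exploit weak correlations with a hidden direction. Lower bounds in the dimension and in the accuracy therefore cannot simply be multiplied. Indeed, [12] gives functions that are hard for deterministic methods and much easier for randomized ones.

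For the first point, we show that the mean curvature of $v_\mu$ along a random direction is only $O(1+1/(n\mu))$. The ill-conditioning is thus added to the dimension. Random polling comes from [7], and the principle that random derivative-free methods depend on the trace of the Hessian appears in [15]; see also [12].

For the second point, the closest result is [16]. It proves a lower bound of order $n\min\{n,\varepsilon^{-2}\}$, up to logarithms, for randomized minimization of a nonsmooth convex function from exact values. A deterministic counterpart is in [9]. For general weakly convex functions, [10] shows that order $\varepsilon^{-4}$ first-order calls are necessary. We obtain the product of $n$ and $\eta^{-1}\varepsilon^{-2}$, for randomized methods and polynomially many smooth constraints.

Our construction uses a randomly rotated chain, as in [3], and adapts the posterior-mean argument of [16]. Its new element is a lock on each link of the chain. The key to the lock is the average of many constraint gradients, and nothing about the link is revealed until the key is known to constant relative accuracy. The same chain without locks gives the bound $\Omega(n\varepsilon^{-2})$ for smooth unconstrained problems. Bounds of that kind are the subject of [12, 14], and we claim no novelty for it. We prove it because we need it for our class and range of dimensions.

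Section 2 states the main theorem and the exactness properties that we use. Section 3 studies the smoothed penalty along random directions. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses what remains open. Two probabilistic proofs are deferred to the appendix.

## 2. The exact penalty function and approximate KKT points

### 2.1. Assumptions and main result

Norms are Euclidean for vectors and spectral for matrices. Given $K\ge2$, let $\mathcal D=\{x:v(x)\le1/K\}$. We denote by $\mathcal P_K(n,m)$ the class of problems (1) that satisfy the following conditions.

**Assumption 1.** *The origin is feasible, and $f(x)\ge f(0)-K$ for all $x\in\mathcal D$.*

**Assumption 2.** *Within distance $1$ of $\mathcal D$, the gradients and Hessians of $f,g_1,\dots,g_m$ have norm at most $K$.*

**Assumption 3.** *For every $x\in\mathcal D$ there is a unit vector $d$ with $\nabla g_i(x)^\top d\le-1/K$ for all $i\ge1$ such that $g_i(x)\ge-1/K$.*

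The classes increase with $K$. Consider a problem without explicit linear constraints that satisfies the compactness and Mangasarian–Fromovitz assumptions of [11], and take a feasible point as origin. By compactness, it belongs to $\mathcal P_K(n,m)$ for some $K$.

An *evaluation* at $x$ returns the exact value $f(x)$, together with one of the following:

- all the values $g_1(x),\dots,g_m(x)$;
- the value $v_\mu(x)$, for a $\mu>0$ chosen by the algorithm;
- the $r$ largest of $g_1(x),\dots,g_m(x)$ and their indices, ties being broken by index.

Let $\mathcal Q_{\rm all}$, $\mathcal Q_{\rm sm}$ and $\mathcal Q_r$ be the corresponding complexities. Each is the least number of evaluations with which a randomized algorithm can return an $(\varepsilon,\eta)$-KKT point, with probability at least $2/3$, on every problem in $\mathcal P_K(n,m)$. The algorithm knows $n,m,K,\varepsilon,\eta$. It may evaluate anywhere and use arbitrary measurable rules, and it need not return multipliers. Clearly $\mathcal Q_{\rm all}$ is the smallest of the three.

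**Theorem 2.1.** *Let $K\ge2$ and $0<\varepsilon^2\le\eta\le1$. There is a constant $C_K$, depending only on $K$, such that for all $n,m\ge1$:*

(a) $\displaystyle \mathcal Q_{\rm sm}\le C_K\Big(n+\frac{\ln(m+1)}{\eta}\Big)\frac1{\varepsilon^2}$;

(b) $\displaystyle \mathcal Q_1\le C_K\,\frac n{\varepsilon^4}$.

*There are absolute constants $c,C>0$ such that, if moreover $\eta\le c$ and $n\ge C\varepsilon^{-2}\ln(2n)$, then:*

(c) $\displaystyle \mathcal Q_r\ge c\,\frac{nM}{r\ln(2M)}$ *for $1\le r\le m$, where* $\displaystyle M=\min\Big\{m,\frac1{\eta\varepsilon^2}\Big\}$;

(d) $\displaystyle \mathcal Q_{\rm all}\ge c\,\frac n{\varepsilon^2}$.

When $m\le\eta^{-1}\varepsilon^{-2}$, part (c) says that the unsmoothed penalty costs, up to a logarithm, one evaluation for each entry of the constraint Jacobian.

### 2.2. Quantitative exactness

Until the end of Section 4, the problem belongs to $\mathcal P_K(n,m)$ and $\varepsilon^2\le\eta\le1$. We set

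$$\rho=8K^3,\qquad P=f+\rho v .$$

**Lemma 2.2.** *Let $x\in\mathcal D$, and let $\pi=(\pi_0,\dots,\pi_m)$ be a probability vector such that*

$$\Big\|\nabla f(x)+\rho\sum_{i=0}^m\pi_i\nabla g_i(x)\Big\|\le\varepsilon,\qquad \rho\sum_{i=0}^m\pi_i\big(v(x)-g_i(x)\big)\le\eta . \tag{3}$$

*Then $\pi_0\ge3/4$, and $x$ is an $(\varepsilon,\eta)$-KKT point with $\lambda_i=\rho\pi_i$.*

**Proof.** Let $p'$ be the total weight of the indices with $g_i(x)<-1/K$, and let $p=1-\pi_0-p'$. The second inequality in (3) gives $p'\le K/\rho$. Testing the first against the direction of Assumption 3 gives

$$-1\le K-\rho p/K+\rho Kp' .$$

Hence $p+p'\le(2K+K^2+K^3)/\rho\le1/4$.

The term $i=0$ in the second inequality now shows that $v(x)\le\eta$. Finally, $|g_i|\le(v-g_i)+v$ and $1-\pi_0\le\pi_0$, so

$$\rho\sum_{i\ge1}\pi_i|g_i(x)|\le\rho\sum_{i\ge0}\pi_i\big(v(x)-g_i(x)\big)\le\eta .\qquad\square$$

The next lemma keeps descent methods with short steps inside $\mathcal D$.

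**Lemma 2.3.** *If $x\in\mathcal D$ and $P(x)\le f(0)+1$, then $\mathcal D$ contains the ball of radius $1/(2K^2)$ about $x$.*

**Proof.** Assumption 1 gives $v(x)\le(K+1)/\rho\le1/(2K)$. By Assumption 2, $v$ is $K$-Lipschitz on that ball. □

## 3. The smooth approximation along random directions

Let

$$\mu=\frac{\eta}{\rho\ln(m+1)},\qquad Z=f+\rho v_\mu,\qquad \pi_i(x)=e^{(g_i(x)-v_\mu(x))/\mu}.$$

Up to a change of parameters, $Z$ is the function of [11, Section 3] without its barrier terms. The numbers $\pi_0(x),\dots,\pi_m(x)$ sum to one, and

$$P\le Z\le P+\eta,\qquad \nabla Z=\nabla f+\rho\sum_i\pi_i\nabla g_i . \tag{4}$$

**Proposition 3.1.** *If $x\in\mathcal D$ and $\|\nabla Z(x)\|\le\varepsilon$, then $x$ is a strictly feasible $(\varepsilon,\eta)$-KKT point.*

**Proof.** At $x$ we have

$$\sum_i\pi_i(v-g_i)\le\sum_i\pi_i(v_\mu-g_i)=-\mu\sum_i\pi_i\ln\pi_i\le\mu\ln(m+1).$$

Thus Lemma 2.2 applies. It also gives $\pi_i<\pi_0$ for $i\ge1$, which means that $g_i(x)<0$. □

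Let $d$ be uniformly distributed on the unit sphere of $\mathbb R^n$. Its first coordinate has moments $\mathbb E\,d_1^{2j}=(2j-1)!!/\big(n(n+2)\cdots(n+2j-2)\big)$. Summing the exponential series gives

$$\mathbb E\,e^{w^\top d}\le e^{\|w\|^2/(2n)}\qquad\text{for all }w\in\mathbb R^n. \tag{5}$$

Since $nd_1^2$ has mean $1$ and second moment at most $3$, the Paley–Zygmund inequality and symmetry give

$$\mathbb P\Big(w^\top d\le-\frac{\|w\|}{2\sqrt n}\Big)\ge\frac3{32}. \tag{6}$$

**Proposition 3.2.** *Let $\Lambda=\rho K+2\rho K^2/(n\mu)$. For $x\in\mathcal D$ and $0<\alpha\le1$, there is a function $E\ge0$ on the unit sphere such that*

$$Z(x+\alpha d)\le Z(x)+\alpha\nabla Z(x)^\top d+E(d),\qquad \mathbb E\,E(d)\le\Lambda\alpha^2 .$$

**Proof.** Write $\pi_i=\pi_i(x)$ and $w_i=\nabla g_i(x)-\sum_j\pi_j\nabla g_j(x)$. At $x+\alpha d$, each of $f,g_0,\dots,g_m$ exceeds its linearization at $x$ by at most $K\alpha^2/2$. Substituting these bounds in $Z$ gives the first inequality with

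$$E(d)=\frac{(1+\rho)K\alpha^2}2+\rho\mu\ln\sum_i\pi_ie^{\alpha w_i^\top d/\mu}.$$

The logarithm is nonnegative by Jensen's inequality, since $\sum_i\pi_iw_i=0$. By concavity of the logarithm, (5) and $\|w_i\|\le2K$, its expectation is at most $2K^2\alpha^2/(n\mu^2)$. □

## 4. Derivative-free methods and their complexity

### 4.1. Search on the smoothed penalty

The following method uses a sufficient decrease test of the type used in [11], with one random direction in place of a fixed finite set. It stores $O(n)$ numbers and builds no model.

> **Algorithm RS**
>
> **Data.** $\alpha=\varepsilon/(128\Lambda\sqrt n)$ and $\delta=32\Lambda\alpha^2=\varepsilon^2/(512\Lambda n)$.
>
> **Step 0.** Set $x_0=0$ and $k=0$.
>
> **Step 1.** *(Direction)* Draw $d_k$ uniformly from the unit sphere.
>
> **Step 2.** *(Test)* If $Z(x_k+\alpha d_k)\le Z(x_k)-\delta$, set $x_{k+1}=x_k+\alpha d_k$. Otherwise set $x_{k+1}=x_k$.
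>
> **Step 3.** Increase $k$ by one and return to Step 1.

**Proposition 4.1.** *Let $S=(K+1)/\delta$. Over the whole run of Algorithm RS, the expected number of indices $k$ for which $x_k$ is not a strictly feasible $(\varepsilon,\eta)$-KKT point is at most $16S$.*

**Proof.** By (4), $P(x_k)\le Z(x_k)\le Z(0)\le f(0)+1$. Since $\alpha\le1/(2K^2)$, Lemma 2.3 and induction show that all iterates lie in $\mathcal D$. There $Z\ge f(0)-K$, so at most $S$ steps are accepted.

Suppose that $x_k$ is not a strictly feasible $(\varepsilon,\eta)$-KKT point. Then $\|\nabla Z(x_k)\|>\varepsilon$ by Proposition 3.1. By (6) and Markov's inequality, with conditional probability at least $3/32-1/32=1/16$ we have both

$$\alpha\nabla Z(x_k)^\top d_k\le-\frac{\alpha\varepsilon}{2\sqrt n}=-2\delta\qquad\text{and}\qquad E(d_k)\le\delta .$$

In that case the step is accepted, by Proposition 3.2. Summing over $k$ and taking expectations proves the claim. □

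**Proof of Theorem 2.1(a).** Return one of the first $\lceil64S\rceil$ iterates, chosen uniformly. By Proposition 4.1, the failure probability is at most $1/4$. Each iteration costs one evaluation, and

$$S=\frac{512(K+1)\rho K}{\varepsilon^2}\Big(n+\frac{2K\rho\ln(m+1)}\eta\Big).\qquad\square \tag{7}$$

As in [11], the correct penalty parameter need not be known in advance.

**Proposition 4.2.** *For $K'=2,4,8,\dots$, run Algorithm RS from the origin with $K'$ in place of $K$, for $\lceil64S(K')\rceil$ iterations. The expected number of evaluations before some iterate is a strictly feasible $(\varepsilon,\eta)$-KKT point satisfies a bound of the form in Theorem 2.1(a).*

**Proof.** Let $K'\ge K$. Until such an iterate occurs, each step is accepted with conditional probability at least $1/16$, and at most $S(K')$ steps can be accepted. The run therefore fails with probability at most that of a binomial variable with mean at least $4S(K')$ not exceeding $S(K')$. By Chernoff's bound, this is at most $e^{-S(K')}\le e^{-K'}$.

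By (7), the run with parameter $K'$ costs $O\big(K'^{\,9}(n+\eta^{-1}\ln(m+1))\varepsilon^{-2}\big)$ evaluations. Weighting these costs by the probability that the preceding run fails gives a convergent series. □

### 4.2. Search on the unsmoothed penalty

For part (b) we combine the proximal scheme of [5] with the two-point method of Shamir [13], in the following form. Let a function be convex and $G$-Lipschitz on a ball of radius $2\sigma$ in $\mathbb R^n$. Using $2j$ of its values, one can find a point of the concentric ball of radius $\sigma$ whose expected optimality gap over that smaller ball is $O(G\sigma\sqrt{n/j})$.

**Proof of Theorem 2.1(b).** Let $L=(1+\rho)K$ and $\sigma=\varepsilon/(2L)$. For $x\in\mathcal D$, the function $P_x(u)=P(x+u)+\frac L2\|u\|^2$ is convex and $2L$-Lipschitz on the unit ball. Linearizing $f$ and the $g_i$, and then applying the minimax theorem, we get

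$$\min_{\|u\|\le\sigma}P_x(u)\le P(x)+L\sigma^2-\min_\pi\Big\{\sigma\Big\|\nabla f(x)+\rho\sum_i\pi_i\nabla g_i(x)\Big\|+\rho\sum_i\pi_i\big(v(x)-g_i(x)\big)\Big\},$$

where $\pi$ ranges over probability vectors.

Suppose that $x$ is not an $(\varepsilon,\eta)$-KKT point. Since $\sigma\varepsilon\le\eta$, Lemma 2.2 shows that the last minimum exceeds $\sigma\varepsilon$. The left side is then at most $P(x)-\varepsilon^2/(4L)$. With $O(nL^2\varepsilon^{-2})$ evaluations, the method of [13] returns $u$ with expected gap at most $\varepsilon^2/(16L)$. Hence, with probability at least $1/2$,

$$P(x+u)\le P(x)-\frac{\varepsilon^2}{8L}.$$

Start at the origin, repeat this procedure, and move to $x+u$ exactly when the last inequality holds. By Lemma 2.3 the iterates stay in $\mathcal D$, so there are at most $8LK\varepsilon^{-2}$ moves. The expected number of iterates that are not $(\varepsilon,\eta)$-KKT points is thus at most $16LK\varepsilon^{-2}$. It suffices to return one of the first $\lceil64LK\varepsilon^{-2}\rceil$ iterates, chosen uniformly. □

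## 5. Lower bounds

In this section and in the appendix, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 5.1. A hidden chain

Fix integers $T\ge1$ and $N\ge2T$, and set

$$\kappa=10^{-3},\qquad \tau=\kappa^2/20,\qquad R=3\sqrt T .$$

Let $\beta:\mathbb R\to[0,1]$ be a fixed smooth nonincreasing function with $\beta=1$ on $(-\infty,1]$, $\beta=0$ on $[4,\infty)$ and $|\beta'|\le1$. On $\mathbb R^N$ define $H(y)=h(\|y\|)$, where $h(0)=h'(0)=0$ and $h''(t)=\beta(t^2/R^2)$. The function $H$ is smooth and convex, with $\|\nabla^2H\|\le1$. It equals $\|y\|^2/2$ for $\|y\|\le R$, and beyond that radius its radial derivative lies in $[R,2R]$.

Next, take the continuous function that equals $\xi$ for $\xi\le2\tau$, equals $4\tau-\xi$ on $[2\tau,\frac12+2\tau]$, and equals $\xi-1$ thereafter. Let $\chi$ be its convolution with a smooth even probability density supported in $[-\tau,\tau]$. Then $|\chi'|\le1$ and

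$$\begin{aligned}&\chi(\xi)=\xi\quad(\xi\le\tau),&\qquad&\chi(\xi)=\xi-1\quad(\xi\ge\tfrac34),\\ &\chi(\xi)\le5\tau\quad(\xi\le1),&&|\chi(\xi)|\ge\operatorname{dist}(\xi,\{0,1\})-5\tau .\end{aligned} \tag{8}$$

The function $\varphi(\xi)=\int_0^\xi(t-\chi(t))\,dt$ vanishes for $\xi\le\tau$, and it satisfies $0\le\varphi'\le1$ and $0\le\varphi''\le2$.

Let $e_1,\dots,e_T$ be a uniformly random orthonormal system in $\mathbb R^N$. For $y\in\mathbb R^N$, write $\xi_j=e_j^\top y$ and $y_\perp=y-\sum_j\xi_je_j$. For $k=1,\dots,T$, define

$$W(y)=H(y)-\beta\big(\|y\|^2/R^2\big)\sum_{j=1}^T\varphi(\xi_j),$$

$$\Delta_k(y)=\|y_\perp\|^2+\sum_{j<k}(\xi_j-1)^2+\xi_k^2+\sum_{j>k}\chi(\xi_j)^2,\qquad B_k(y)=\beta\big(25\Delta_k(y)\big).$$

The function $W$ has a well at each sum of distinct vectors $e_j$. The gate $B_k$ selects the wells whose first missing vector is $e_k$.

We say that $y$ is *terminal* if $\|y\|\le R$ and $\xi_j\ge3/4$ for all $j$. We say that $y$ *misses* a set $J\subseteq\{1,\dots,T\}$ if either $\|y\|\ge2R$, or $\xi_j\le\tau$ for all $j\in J$. A point that misses a nonempty set is not terminal.

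**Lemma 5.1.**

(i) *The supports of the $B_k$ are disjoint and lie in $\{\|y\|<R\}$. Moreover, $\|\nabla B_k\|\le20$ and $\|\nabla(B_k\xi_k)\|\le9$, and the Hessians of $B_k$ and $B_k\xi_k$ are bounded by an absolute constant.*

(ii) *Suppose that $\|\nabla W(y)\|\le1/10$ and $y$ is not terminal. Then there is $k$ such that $B_k=1$ near $y$, all other gates vanish near $y$, $|\xi_k|<1/5$, and $e_k^\top\nabla W(y)\le5\tau$.*

(iii) *For each $J$ there are functions $W^J$ and $B_k^J$, determined by $(e_j)_{j\notin J}$ alone, that agree with $W$ and $B_k$ at every point missing $J$.*

**Proof.** (i) On the support of $B_k$ we have $\Delta_k\le(2/5)^2$. Thus $|\xi_k|\le2/5$ and $\xi_j\ge3/5$ for $j<k$, which proves disjointness. Since $|\xi-\chi(\xi)|\le1$, we also have $\|y\|\le\sqrt T+2/5<R$ there. The derivative bounds follow from $\|\nabla\Delta_k\|\le2\sqrt{\Delta_k}$ and $\|\nabla^2\Delta_k\|\le C$.

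(ii) For $\|y\|\ge R$, the radial derivative of $W$ is at least $R-\sqrt T\ge2$, because $\beta'\le0$, $\varphi\ge0$ and $0\le\varphi'\le1$. Hence $\|y\|<R$, and

$$\nabla W(y)=y_\perp+\sum_j\chi(\xi_j)e_j .$$

Let $k$ be the first index with $\xi_k<3/4$. By (8), $|\xi_k|\le1/10+5\tau$, and $\chi(\xi_j)=\xi_j-1$ for $j<k$. Therefore $\Delta_k(y)\le\|\nabla W(y)\|^2+\xi_k^2<1/25$. The claims now follow from (i) and (8).

(iii) To define $W^J$, omit the terms $j\in J$ from the sum in $W$. If $J$ contains an index smaller than $k$, put $B_k^J=0$. Otherwise, replace the term of $\Delta_k$ for each $j\in J$ by $\xi_j^2$. These terms combine with $\|y_\perp\|^2$ to give $\|y\|^2-\sum_{j\notin J}\xi_j^2$, so the resulting gate $B_k^J$ does not involve $e_j$ for $j\in J$.

If $\xi_j\le\tau$ for all $j\in J$, agreement follows from (8) and the proof of (i). If $\|y\|\ge2R$, then $W=W^J=H$ and all gates of both kinds vanish. □

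Suppose that $y$ is determined by some of the frame vectors other than $e_j$, together with data independent of the frame. Conditionally, $e_j$ is uniform on the unit sphere of a space of dimension at least $N/2$. By (5) and Markov's inequality,

$$\mathbb P\big(y\text{ does not miss }\{j\}\big)\le e^{-cN/T}. \tag{9}$$

### 5.2. Locks and keys

Fix an integer $s\ge1$. Let $\gamma_{k,i}$, for $k\le T$ and $i\le s$, be independent standard Gaussian vectors in $\mathbb R^N$, independent of the frame. For a second variable $z\in\mathbb R^N$, put

$$b_{k,i}=\sqrt{s/N}\,\gamma_{k,i},\qquad a_k=\frac1s\sum_{i=1}^sb_{k,i},\qquad \psi_k(z)=\beta\big(25\|z-a_k\|^2\big).$$

The constraints will be built from the $sT$ smooth functions

$$F_{k,i}(y,z)=W(y)+\kappa\big[H(z)-b_{k,i}^\top z+3B_k(y)\big]-\kappa^2\psi_k(z)B_k(y)\xi_k . \tag{10}$$

We write $F=\max_{k,i}F_{k,i}$ and call $F_{k,1},\dots,F_{k,s}$ *group $k$*. The last term of (10) tilts the current well towards $e_k$, but only when $z$ is close to the key $a_k$. We say that $z$ *opens lock $k$* if $\|z-a_k\|<2/5$. For part (d) we use the chain without locks,

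$$F_0(y)=W(y)-\kappa^2\sum_{k=1}^TB_k(y)\xi_k .$$

Let $\mathcal G$ be the event that, for all $k,l,i$,

$$\|b_{l,i}\|\le2\sqrt s,\qquad |b_{l,i}^\top a_k-\delta_{lk}|\le\kappa, \tag{11}$$

where $\delta_{lk}$ is the Kronecker symbol. Given $\gamma_{l,i}$, the number $b_{l,i}^\top a_k$ is Gaussian with mean $\delta_{lk}\|\gamma_{l,i}\|^2/N$ and variance at most $s\|\gamma_{l,i}\|^2/N^2$. The Gaussian and chi-square tail bounds therefore give

$$\mathbb P(\mathcal G^c)\le CsT^2e^{-cN/s}. \tag{12}$$

On $\mathcal G$, averaging (11) over $i$ gives $\big|\|a_k\|^2-1\big|\le\kappa$.

For $\|y\|\le2R$, the sum $\sum_j\varphi(\xi_j)$ lies in $[0,6T]$, and its gradient and Hessian have norms at most $\sqrt T$ and $2$. The cutoff in $W$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. Also, averaging over one group and using $H(z)-a_1^\top z\ge-\|a_1\|^2/2$ shows that $F\ge W-1$ on $\mathcal G$. With Lemma 5.1(i), these facts give an absolute constant $C_0$ such that, on $\mathcal G$,

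$$\|\nabla F_{k,i}\|\le C_0(\sqrt s+\sqrt T),\qquad \|\nabla^2F_{k,i}\|\le C_0,\qquad F(0,0)-\inf F\le C_0T . \tag{13}$$

Here $F(0,0)=3\kappa$. The function $F_0$ satisfies the same three bounds with $s=1$.

The next proposition shows that approximate stationarity is possible only at the end of the chain.

**Proposition 5.2.**

(i) *If $\|\nabla F_0(y)\|\le\tau$, then $y$ is terminal.*

(ii) *Suppose that $\mathcal G$ holds and that a probability vector $(\pi_{l,i})$ satisfies*

$$\Big\|\sum_{l,i}\pi_{l,i}\nabla F_{l,i}(y,z)\Big\|\le\tau,\qquad \sum_{l,i}\pi_{l,i}\big(F-F_{l,i}\big)(y,z)\le\tau . \tag{14}$$

*Then $y$ is terminal.*

**Proof.** In both cases Lemma 5.1(i) gives $\|\nabla W(y)\|\le\tau+60\kappa+9\kappa^2<1/10$. Suppose that $y$ is not terminal, and take $k$ from Lemma 5.1(ii). In case (i) we obtain $e_k^\top\nabla F_0(y)\le5\tau-\kappa^2<-\tau$, a contradiction.

In case (ii), we first show that $z$ is near $a_k$ and that group $k$ carries most of the weight. Consider the convex functions

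$$G_{l,i}(u)=H(u)-b_{l,i}^\top u+3\delta_{lk},\qquad G=\max_{l,i}G_{l,i}.$$

Since $|\xi_k|<1/5$ and $\|\nabla\psi_k\|\le20$, the function $(F_{l,i}(y,\cdot)-W(y))/\kappa$ differs from $G_{l,i}$ by at most $\kappa/5$ in value and $4\kappa$ in gradient. Hence (14) implies

$$\Big\|\sum\pi_{l,i}\nabla G_{l,i}(z)\Big\|\le5\kappa,\qquad \sum\pi_{l,i}G_{l,i}(z)\ge G(z)-\kappa .$$

Put $\theta=\|z-a_k\|$ and $p=\sum_i\pi_{k,i}$. By (11) and convexity,

$$H(a_k)+2p+\kappa\ \ge\ \sum\pi_{l,i}G_{l,i}(a_k)\ \ge\ G(z)-\kappa-5\kappa\theta . \tag{15}$$

The convex function $H$ equals $\|\cdot\|^2/2$ on the unit ball about $a_k$. Bounding $G$ below by the average of group $k$, we get

$$G(z)\ge H(z)-a_k^\top z+3\ge H(a_k)+2-\kappa+\tfrac12\min\{\theta,\theta^2\}. \tag{16}$$

Together, (15) and (16) give

$$2(1-p)+\tfrac12\min\{\theta,\theta^2\}\le3\kappa+5\kappa\theta .$$

This excludes $\theta\ge1$. It then forces $\theta<1/5$ and $p\ge1/2$, so that $\psi_k(z)=1$. Consequently

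$$e_k^\top\sum\pi_{l,i}\nabla_yF_{l,i}(y,z)=e_k^\top\nabla W(y)-\kappa^2p\le5\tau-10\tau,$$

which contradicts (14). □

### 5.3. The cost of finding a key

Let $\gamma_1,\dots,\gamma_s$ be independent standard Gaussian vectors in $\mathbb R^N$, let $a=(sN)^{-1/2}\sum_i\gamma_i$, and let $q\ge1$ be an integer. Consider the following game.

At each step, a deterministic player uses the earlier replies to choose a vector $u\in\mathbb R^N$, offsets $c_0,\dots,c_s\in[-\infty,\infty)$ that are not all $-\infty$, and an order for breaking ties. The reply is the index $i$ of the largest of

$$c_0,\quad c_1+\gamma_1^\top u,\quad\dots,\quad c_s+\gamma_s^\top u,$$

together with $\gamma_i^\top u$ if $i\ne0$. The game lasts at most $Tq$ steps, and it ends as soon as $q$ replies have had a nonzero index.

**Lemma 5.3.** *The probability that $|a^\top u|>\|u\|/2$ at some step is at most*

$$\frac{96\,q\ln(eTs)}{sN}+2Tq\,e^{-N/32}.$$

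The proof is in the appendix.

### 5.4. The bound for the unsmoothed penalty

**Proof of Theorem 2.1(c).** *The problems.* For absolute constants $C_1$ large and $c_1$ small, set

$$N=\Big\lfloor\frac{n-1}2\Big\rfloor,\quad s=\min\Big\{m,\Big\lfloor\frac{c_1}{\varepsilon^2}\Big\rfloor\Big\},\quad T=\min\Big\{\Big\lfloor\frac ms\Big\rfloor,\Big\lfloor\frac{c_1}\eta\Big\rfloor\Big\},\quad A=C_1\eta,\quad \ell=\frac{\tau A}{2\varepsilon}.$$

If $\eta\le c_1$, then $s,T\ge1$ and $cM\le sT\le M$. Both $s$ and $T$ are at most $c_1\varepsilon^{-2}$. By the hypothesis on $n$, we may therefore assume that

$$N\ge C_2\max\{s,T\}\ln(2n), \tag{17}$$

with $C_2$ as large an absolute constant as we wish.

Write $x=(\ell y,\ell z,t)$, ignoring a spare coordinate if there is one. Consider the problem

$$\min\ t\quad\text{s.t.}\quad g_{k,i}(x)=A\big(F_{k,i}(y,z)-3\kappa\big)-t\le0,\qquad k\le T,\ i\le s, \tag{18}$$

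completed by $m-sT$ constraints identically equal to $-1$.

On $\mathcal G$, this problem lies in $\mathcal P_2(n,m)\subseteq\mathcal P_K(n,m)$. Indeed, by (13) and $\varepsilon^2\le\eta$, the Hessians are bounded by $C_0A/\ell^2\le4C_0/(\tau^2C_1)$. We fix $C_1\ge3/\tau$ so that this is at most $1$. We then fix $c_1$ so that $(2\varepsilon/\tau)C_0(\sqrt s+\sqrt T)\le1$ and $AC_0T\le1$. This gives Assumptions 1 and 2. Assumption 3 holds with the direction of increasing $t$.

Let $x$ be an $(\varepsilon,\eta)$-KKT point of (18). The $t$-component of (2) gives $\sum\lambda_{k,i}\ge1-\varepsilon\ge1/2$. Normalizing these multipliers to a probability vector $\pi$, we obtain

$$\frac A\ell\Big\|\sum\pi_{k,i}\nabla F_{k,i}\Big\|\le2\varepsilon,\qquad A\sum\pi_{k,i}(F-F_{k,i})=\max g_{k,i}-\sum\pi_{k,i}g_{k,i}\le3\eta .$$

Thus (14) holds, and on $\mathcal G$ the component $y$ is terminal.

*Reduction to one lock.* Take an algorithm with success probability at least $2/3$. We may suppose that it makes $Q$ evaluations, the last one at its output. This at most doubles its cost, since by part (d), proved independently in the appendix, at least one evaluation is needed.

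By (12) and (17), $\mathbb P(\mathcal G)\ge0.9$. We can therefore fix the random seed of the algorithm so that, over the random problem,

$$\mathbb P(\mathcal G\text{ holds and the last }y\text{ is terminal})\ge0.6 . \tag{19}$$

Let $q=\lfloor sN/(1000\ln(eTs))\rfloor$, which is positive by (17). Suppose, for a contradiction, that $rQ\le Tq/10$.

An evaluation can be simulated by $\min\{r,sT\}$ *steps*, each reporting the index and value of the largest $F_{k,i}(y,z)$ not yet reported at that evaluation. Let $X_k$ count the steps that report an index in group $k$. Since $\sum_kX_k\le rQ$, some $k$ satisfies $\mathbb EX_k\le q/10$. Fix this $k$, and note that $\mathbb P(X_k\ge q)\le0.1$.

*Lock $k$ is rarely opened.* Condition on the frame and on all Gaussian vectors outside group $k$. Consider the run of the algorithm in which $\psi_k$ is replaced by zero. It has the same query points as the true run, up to and including the first one that opens lock $k$.

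Stopped after $q$ reports from group $k$, this run is a play of the game of Section 5.3, with $a=a_k$ and $u=-\kappa\sqrt{s/N}\,z$. The offset $c_0$ is the largest unreported value outside group $k$, or $-\infty$ if there is none. For $i\ge1$, the offset $c_i$ is $W(y)+\kappa H(z)+3\kappa B_k(y)$, or $-\infty$ if $(k,i)$ has already been reported. All these numbers are known under the conditioning.

On $\mathcal G$, a point $z$ that opens lock $k$ satisfies

$$2a_k^\top z=\|a_k\|^2+\|z\|^2-\|z-a_k\|^2>0.8+\|z\|^2>\|z\| .$$

By Lemma 5.3,

$$\mathbb P(\mathcal G\text{ holds and lock }k\text{ is opened})\le0.1+0.096+2Tq\,e^{-N/32}. \tag{20}$$

*While lock $k$ stays closed, $e_k$ stays hidden.* Now condition on everything except $e_k$. Consider the run in which $\psi_k$ is replaced by zero, and $W$ and the $B_l$ are replaced by $W^{\{k\}}$ and the $B_l^{\{k\}}$. This run does not depend on $e_k$. By (9), all its query points miss $\{k\}$, except with probability $Qe^{-cN/T}$.

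Suppose that they do, and that the true run never opens lock $k$. By Lemma 5.1(iii) and induction on the queries, the two runs coincide. In particular the last $y$ is not terminal.

With (20), this bounds the probability in (19) by

$$0.196+2Tq\,e^{-N/32}+Qe^{-cN/T}.$$

Since $Q\le Tq\le n^3$, (17) makes this less than $0.3$, a contradiction. Hence $rQ>Tq/10\ge c\,nM/\ln(2M)$. □

## 6. Conclusions

For regular problems with many variables and constraints, the smoothing used in [11] lowers the order of the evaluation complexity. In the range of the table in Section 1, a random search on the smoothed penalty is optimal among all derivative-free methods, and no method confined to the unsmoothed penalty comes close. Seeing a few more constraints does not repair the loss. By Theorem 2.1(c), a method that reads the $r$ largest constraints can attain the order $n\varepsilon^{-2}$ in that range only if $r=\Omega\big(1/(\eta\ln(1/\varepsilon))\big)$.

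Several questions remain. For $\eta=\varepsilon$, we have only placed the exponent of $1/\varepsilon$ for the unsmoothed penalty between $3$ and $4$. We prove no separation in low dimension or for $m=O(\varepsilon^{-2})$. Part (c) does not cover $\ell_1$ or $\ell_2$ measures of violation, which can depend on many constraints at once. Finally, the upper bound (a) relies on random directions, and is not a complexity bound for the deterministic algorithm of [11].

## Appendix

**Proof of Lemma 5.3.** Pad the game with steps in which $u=0$ and only $c_0$ is finite, so that it has exactly $Tq$ steps. The sequence of reported indices then belongs to a set $\Omega$ of sequences with at most $q$ nonzero entries, and

$$|\Omega|\le\sum_{j\le q}\binom{Tq}{j}s^j\le(eTs)^q .$$

*The posterior law.* Write $\gamma=(\gamma_1,\dots,\gamma_s)$. For $\omega\in\Omega$, consider the *forced play* whose reply at step $t$ is $\omega_t$, together with $\gamma_{\omega_t}^\top u$ if $\omega_t\ne0$. The player's rule is extended arbitrarily to inconsistent replies.

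The forced play makes at most $q$ adaptive linear measurements, each involving a single $\gamma_i$. Let $Y_\omega$ denote their results, and let $\Pi_\omega$ be the orthogonal projector onto the measured directions in $\mathbb R^{sN}$. It is block diagonal. Orthonormalizing the measurements one at a time shows two things. First, given $Y_\omega$, the vector $\gamma$ is Gaussian with mean $\Pi_\omega\gamma$ and covariance $I-\Pi_\omega$. Second, $\|\Pi_\omega\gamma\|^2$ is dominated by a chi-square variable with $q$ degrees of freedom, so

$$\mathbb E\,e^{\|\Pi_\omega\gamma\|^2/4}\le2^{q/2}. \tag{21}$$

Let $\mathcal A_\omega$ be the event that the true play has index sequence $\omega$, and let $p_\omega=\mathbb P(\mathcal A_\omega\mid Y_\omega)$. On $\mathcal A_\omega$ the true and forced plays coincide, and $p_\omega>0$ almost surely. Given $Y_\omega$, the winning value at each step is known. The event $\mathcal A_\omega$ is therefore described by linear inequalities, each involving a single $\gamma_i$.

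It follows that, on $\mathcal A_\omega$, the law of $\gamma$ given the true replies is the Gaussian law above, restricted to a product of convex sets of measure $p_\omega$. In particular, $\gamma_1,\dots,\gamma_s$ remain conditionally independent. The same description holds after any initial segment of the game.

*The posterior mean.* Let $\bar\gamma=(\bar\gamma_1,\dots,\bar\gamma_s)$ be the conditional mean of $\gamma$ given all replies. If a standard Gaussian vector $X$ has mean $w$ conditionally on an event $\mathcal A$ of probability $p$, then

$$e^{\|w\|^2}\le\mathbb E\big[e^{w^\top X}\mid\mathcal A\big]\le e^{\|w\|^2/2}/p,$$

and so $\|w\|^2\le2\ln(1/p)$. Hence $\|\bar\gamma\|^2\le\|\Pi_\omega\gamma\|^2+2\ln(1/p_\omega)$ on $\mathcal A_\omega$. By (21),

$$\mathbb E\,e^{\|\bar\gamma\|^2/4}\le\sum_{\omega\in\Omega}\mathbb E\Big[p_\omega^{1/2}e^{\|\Pi_\omega\gamma\|^2/4}\Big]\le|\Omega|\,2^{q/2}.$$

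Jensen's inequality now gives $\mathbb E\|\bar\gamma\|^2\le6q\ln(eTs)$.

For $i\ne j$, conditional independence gives $\mathbb E\,\bar\gamma_i^\top\bar\gamma_j=\mathbb E\,\gamma_i^\top\gamma_j=0$. Let $\bar a_t$ be the conditional mean of $a$ after $t$ steps. Then

$$\mathbb E\|\bar a_{Tq}\|^2=\frac{\mathbb E\|\bar\gamma\|^2}{sN}\le\frac{6q\ln(eTs)}{sN}.$$

Since $(\bar a_t)$ is a martingale, Doob's inequality gives

$$\mathbb P\Big(\max_t\|\bar a_t\|\ge\frac14\Big)\le\frac{96\,q\ln(eTs)}{sN}. \tag{22}$$

*Concentration about the mean.* By the Brascamp–Lieb inequality [2], a Gaussian law with identity covariance, restricted to a convex set of positive measure, has covariance at most the identity. We apply this in the affine subspace that carries the posterior law. Exponential tilts of such a law have the same form, so the logarithm of its Laplace transform has Hessian at most the identity.

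For a unit vector $w$, the linear functional $\gamma\mapsto a^\top w$ has norm $N^{-1/2}$. The vector $u$ of step $t$ is determined by the earlier replies. Conditionally on these,

$$\mathbb P\big(|(a-\bar a_{t-1})^\top u|>\|u\|/4\big)\le2e^{-N/32}.$$

A union bound over the $Tq$ steps, together with (22), completes the proof. □

**Proof of Theorem 2.1(d).** Take $N=n$, $T=\lfloor c_1\varepsilon^{-2}\rfloor\ge2$, $A=C_1\varepsilon^2$ and $\ell=\tau A/(2\varepsilon)$, with $C_1$ and $c_1$ as in Section 5.4. Let $f(x)=AF_0(x/\ell)$ and $g_i\equiv-1$. By (13), this problem lies in $\mathcal P_2(n,m)$. By Proposition 5.2(i), $y=x/\ell$ is terminal whenever $x$ is an $(\varepsilon,\eta)$-KKT point.

It suffices to show that a deterministic algorithm making $Q\le cnT$ queries, the last one at its output, ends at a terminal point with probability less than $1/2$.

Define an auxiliary run with phases $k=1,\dots,T$, starting in phase $1$. In phase $k$, let $J=\{k+1,\dots,T\}$ and answer with

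$$W^J(y)-\kappa^2\sum_{l\le k}B_l^J(y)\xi_l .$$

For $k<T$, the first query with $\|y-e_1-\dots-e_k\|<2/5$ ends phase $k$. That query is counted and answered in phase $k+1$, which it cannot also end.

A query of phase $k$ that misses $J$ receives the true answer $F_0(y)$. Indeed, Lemma 5.1(iii) gives $B_l(y)=0$ for $l\ge k+2$, and

$$B_{k+1}(y)=\beta\big(25\|y-e_1-\dots-e_k\|^2\big)=0 .$$

The queries of the phases before $j$ are determined by $e_1,\dots,e_{j-1}$. By (9), except with probability $QTe^{-cN/T}\le1/10$, every query therefore misses the set $J$ of its phase. On this event the auxiliary and true runs coincide, and a terminal point can occur only in phase $T$.

It remains to show that most phases are long. Let $q=\lfloor N/100\rfloor$, and call a phase *short* if it ends after fewer than $q$ queries of its own. Given $e_1,\dots,e_{k-1}$, the vector $e_k$ is uniform on the unit sphere of their orthogonal complement $\mathcal E$, and $\dim\mathcal E\ge N/2$. Each answer in phase $k$ depends on $e_k$ only through $e_k^\top y$.

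Project onto $\mathcal E$ the first $q$ queries from the start of the phase, stopping at the one that ends it. Orthonormalize these projections, and pad the list to $q$ vectors. Each vector is determined by the coordinates of $e_k$ along the earlier ones. By rotation invariance, the $q$ coordinates of $e_k$ have the same joint law as along $q$ fixed orthonormal vectors. The sum of their squares thus has mean at most $2q/N\le1/50$.

If the phase is short, then $e_k$ is within $2/5$ of the span of these vectors, and that sum exceeds $4/5$. So each phase is short with probability at most $1/40$. With probability at least $19/20$, at most half of the first $T-1$ phases are short, and then reaching phase $T$ takes at least $(T-1)q/2$ queries.

If $Q<(T-1)q/2$, the output is therefore terminal with probability at most $1/10+1/20$. Since $(T-1)q/2\ge cn\varepsilon^{-2}$, this proves (d). □
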